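# Optimal Error Bounds for Deep ReLU Density-Ratio Estimation with a Tapered Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a log-density ratio by minimizing a Bregman divergence over ReLU networks. For a log-ratio bounded by $M$, Zheng, Shen, Lin and Huang (2026) bound the squared error by a multiple of $\epsilon^2+V\log n/n$, where $\epsilon$ is the approximation error and $V$ the pseudo-dimension. Their multiple is at least of order $e^{10M}$. We construct a Bregman divergence for which the bound is, up to a universal constant,
$$\frac{e^M}{M^2}\,\epsilon^2+\frac{e^MV}{n}\log\Big(e+\frac{n}{e^MV}\Big).$$
We also determine the minimax risk jointly in $(n,V,M,\epsilon)$. Whenever the bound is at most one, no estimator improves either term. Our inequality extends to unbounded ratios and gives the exact minimax rate under polynomial tails. For Hölder log-ratios we remove the factor $\log^3n$ from the known rate, and a telescoping version of the estimator attains the optimal dependence on $M$ as well.

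**Keywords:** Oracle inequality; Minimax lower bound; Deep neural networks; Unbounded density ratio; Telescoping estimator.

## 1. Introduction

Let $P$ and $Q$ be mutually absolutely continuous distributions on $\mathcal Z\subseteq\mathbb R^d$, with densities $p$ and $q$. We observe two independent i.i.d. samples, of sizes $n_p$ from $P$ and $n_q$ from $Q$, and wish to estimate
$$D^*=\log(q/p).$$
This function is used in covariate shift adaptation, mutual information estimation and energy-based modelling. A standard method minimizes an empirical Bregman divergence (Sugiyama et al., 2012), often over neural networks (Kato and Teshima, 2021).

Zheng et al. (2026) call this the BDD estimator and analyze it without assuming a correct model. Suppose that $D^*$ and the networks are bounded by $M$, the network class has pseudo-dimension $V$, and its $L_2$ distance to $D^*$ is $\epsilon$. Let $n=\min\{n_p,n_q\}$. Their main result (Theorem 6) gives, with probability at least $1-e^{-\gamma}$,
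$$\|\widehat D-D^*\|_{\max}^2\le C_M\Big(\epsilon^2+\frac{V\log n+\gamma}{n}\Big),\tag{1}$$
where $C_M$ is at least of order $e^{10M}$. They deduce the rate $n^{-2\beta/(2\beta+d)}\log^3n$ for a $\beta$-Hölder target. When $D^*$ is unbounded above, their stochastic term slows to $(V\log n/n)^{1/2}$, and their Remark 4 asks for the tight bound.

The dependence on $M$ matters because the difficult cases are those in which $P$ and $Q$ are far apart. Rhodes et al. (2020) call this the density chasm. Our contributions are the following.

1. We give a BDD estimator whose approximation factor is $e^M/M^2$ and whose stochastic factor is $e^M$. The underlying inequality needs no boundedness assumption (Theorem 2).
2. We find the minimax risk in the setting of (1), up to universal constants, in all ranges of the parameters (Theorem 4).
3. For Hölder targets we obtain a rate without logarithms that is optimal jointly in $n$, $M$ and the Hölder radius (Theorem 6).
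4. For unbounded ratios with polynomial tails we find the exact minimax rate, allowing misspecification (Theorem 7).

Section 2 defines the estimators. Section 3 states the main results and Section 4 treats unbounded ratios. Section 5 discusses related work and Section 6 concludes. Proofs are in the appendices.

**Notation.** Write $Pf=\int f\,dP$ and $\nu=P+Q$, and let $\widehat P,\widehat Q$ be the empirical measures. Set
$$\|f\|_{\max}^2=\max\{Pf^2,Qf^2\},\qquad \|f\|_{n_p,n_q}^2=\max\{\widehat Pf^2,\widehat Qf^2\}.$$
Thus $\|f\|_{\max}^2\le\nu f^2\le2\|f\|_{\max}^2$. The map $T_m$ clips to $[-m,m]$, and $a\wedge b$, $a\vee b$ denote minimum and maximum. The letters $c,C$ denote positive universal constants that may change between occurrences. Function classes are assumed to have a countable pointwise dense subclass, as network classes do, and estimators are assumed measurable.

## 2. Deep density-ratio estimation with a tapered Bregman divergence

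For a continuous, compactly supported weight $w\ge0$, define the empirical score
$$\widehat{\mathcal B}_w(D)=\widehat P\int_0^{D}(1+e^s)w(s)\,ds-\widehat Q\int_0^{D}(1+e^{-s})w(s)\,ds.$$
Differentiation shows that this is the Bregman score $\widehat P[\psi'(R)R-\psi(R)]-\widehat Q\psi'(R)$ at $R=e^D$, for the convex function with
$$\psi''(r)=\frac{1+r}{r^2}\,w(\log r),\qquad\psi(1)=\psi'(1)=0.$$
The constant weight would give the Jeffreys generator $(r-1)\log r$. For an integer $m\ge1$ we use the tapered weight
$$W_m(s)=(m+1-|s|)_+.$$
Given a class $\mathcal F$, let $\widetilde D$ minimize $\widehat{\mathcal B}_{W_m}$ over $\mathcal F$ to within $1/n$. Our estimator is
$$\widehat D_m=T_m\widetilde D.\tag{2}$$
The score is bounded, so $\widetilde D$ exists. The generator is smooth and strongly convex on $[e^{-m},e^m]$. If the networks are bounded by $m$, the clipping is inactive and (2) is an ordinary BDD estimator.

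The taper has a simple purpose. Under the constant weight, reporting $0$ where $D^*=m$ costs only order $m$, although the squared error is $m^2$. The taper raises this cost to order $m^2$. It stays of order one near $\pm m$, where the score is exponentially large.

We also use a telescoping version. For an integer $k$, let
$$w_k(s)=(1-|s-k|)_+,\qquad S_k(t)=\int_0^t\mathbb I\{|s-k|\le1/2\}\,ds.$$
Let $\widetilde D_k$ minimize $\widehat{\mathcal B}_{w_k}$ over a class $\mathcal F_k$ to within $1/n$, and put
$$\widehat D^{\rm tel}_m=\sum_{|k|\le m}S_k(\widetilde D_k).\tag{3}$$
Each summand estimates one unit slice of the range of $D^*$. Since $S_k$ is piecewise linear, (3) is a ReLU network whenever the $\widetilde D_k$ are.

## 3. Main theoretical results

### 3.1 General error bounds

**Definition 1 (Complexity).** Let $H\ge V\ge1$ and $\kappa(x)=H+V\log(1+x/V)$. A class $\mathcal F$ has complexity $(H,V)$ if, for any $N$ pairs $(z_i,t_i)\in\mathcal Z\times\mathbb R$, there are at most $e^{\kappa(N)}$ vectors $(\mathbb I\{D(z_i)>t_i\})_{i\le N}$ with $D\in\mathcal F$.

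By Sauer's lemma, a class with $\mathrm{Pdim}(\mathcal F)\le V$ has complexity $(V,V)$. The second parameter lets us avoid a logarithm for deep networks.

Put $\tau_0=1$ and $\tau_t=\max\{Q(D^*\ge t),P(D^*\le-t)\}$ for $t>0$. Define
$$\Xi_m=\frac1n\sum_{j=0}^m(m+1-j)^2e^j\,\kappa(ne^{-j}\tau_j).$$

**Theorem 2.** *Let $\mathcal F$ have complexity $(H,V)$. Fix $D\in\mathcal F$ and put $u_D=|T_{m+1}D-T_{m+1}D^*|$. For every $\gamma>0$, with probability at least $1-e^{-\gamma}$,*
$$\|\widehat D_m-T_mD^*\|_{\max}^2+\|\widehat D_m-T_mD^*\|_{n_p,n_q}^2\le C\Big(\frac{e^m}{m^2}\|u_D\|_{\max}^2+\Xi_m+\frac{e^m\gamma}{n}\Big).$$
*The bound holds in expectation with $\gamma=0$. If $\|u_D\|_\infty\le2$, the factor $e^m/m^2$ may be replaced by $m$. Moreover,*
$$\Xi_m\le Ce^m\kappa(ne^{-m})/n.\tag{4}$$

Neither $D^*$ nor $\mathcal F$ has to be bounded, and there is no condition on the sample sizes. For the bounded case, write
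$$\delta_M=\frac{e^M}{M^2}\,\epsilon^2+\frac{e^MV}{n}\log\Big(e+\frac n{e^MV}\Big).$$

**Corollary 3.** *Suppose that $\|D^*\|_\infty\le M$ with $M\ge1$, $\mathrm{Pdim}(\mathcal F)\le V$, and $\inf_{D\in\mathcal F}\|D-D^*\|_{\max}\le\epsilon$. For $m=\lceil M\rceil$, with probability at least $1-e^{-\gamma}$,*
$$\|\widehat D_m-D^*\|_{\max}^2+\|\widehat D_m-D^*\|_{n_p,n_q}^2\le C\big(\delta_M+e^M\gamma/n\big).$$

This follows from Theorem 2 because $u_D\le|D-D^*|$. It improves every term of (1).

**Remark 1.** The usual generators do not achieve the factor $e^M/M^2$. For a smooth $\psi$, a small error $u$ at a point where $D^*=t$ has excess risk $\frac12\varkappa(t)u^2(1+o(1))\,d\nu$, with $\varkappa(t)=\psi''(e^t)e^{2t}/(1+e^t)$.

Let $D^*$ take the values $-M,0,M$ on sets of equal $\nu$-measure. Fix $t\in\{0,M\}$, and let $\mathcal F$ consist of $D^*+u_1\mathbb I\{D^*=-M\}$ and $D^*-u_2\mathbb I\{D^*=t\}$. Take $u_1,u_2>0$ small, with $2\varkappa(-M)u_1^2=\varkappa(t)u_2^2$. As $n\to\infty$ the minimizer selects the first function, whose squared error is at least $\varkappa(t)/(4\varkappa(-M))$ times that of the second. For a suitable $t$, this ratio has order $e^M$ for the logistic and Kullback–Leibler generators, and $e^{3M}$ for least squares.

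### 3.2 Optimality of the bounds

For a family $\mathcal P$ of pairs $(P,Q)$, define
$$\mathcal R(\mathcal P)=\inf_{\widehat D}\sup_{(P,Q)\in\mathcal P}\mathbb E\|\widehat D-D^*\|_{\max}^2,$$
where the infimum is over all estimators. Let $\mathcal P_M(\mathcal F,\epsilon)$ consist of the pairs with $\|D^*\|_\infty\le M$ and $\inf_{\mathcal F}\|D-D^*\|_{\max}\le\epsilon$.

For an integer $V\ge14$, let $\mathcal G_V$ be the class of ReLU networks on $[0,1]$ with one hidden layer of $\lfloor V/2\rfloor-1$ neurons. Its pseudo-dimension is at most $V$ (Lemma 10). Finally, set $\Lambda(y)=y$ for $y\le1$ and $\Lambda(y)=\log^2(ey)$ for $y>1$.

**Theorem 4.** *Let $M\ge1$, $\epsilon\ge0$ and $n_p,n_q\ge1$. Every class with $\mathrm{Pdim}(\mathcal F)\le V$ satisfies*
$$\mathcal R(\mathcal P_M(\mathcal F,\epsilon))\le C\min\{M^2,\Lambda(\delta_M)\}.$$
*Conversely, for $V\ge14$,*
$$\mathcal R(\mathcal P_M(\mathcal G_V,\epsilon))\ge c\min\{M^2,\Lambda(\delta_M)\}.$$

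When $\delta_M\le1$, both exponential factors and the logarithm in Corollary 3 are therefore necessary. The factor $e^M/M^2$ persists however large the samples are. The lower bound uses only networks bounded by $M$, so it applies under the assumptions of (1).

### 3.3 Exact error bounds for Hölder log-ratios

Write $\beta=\ell+a$, where $\ell\ge0$ is an integer and $a\in(0,1]$. A function on $[0,1]^d$ belongs to $\mathcal H^\beta(B)$ if its partial derivatives of orders $0,\dots,\ell$ are bounded by $B$, and those of order $\ell$ are $a$-Hölder with constant $B$ in the Euclidean norm. We use the following known result.

**Lemma 5 (Approximation error).** *There is an integer $A=A(\beta,d)\ge2$ with the following property. Let $\mathcal N_L$ be the class of fully connected ReLU networks of width $A$ and depth $AL$, with unrestricted weights. For every integer $L\ge1$ and $f\in\mathcal H^\beta(B)$, some $D\in\mathcal N_L$ satisfies $\|D-f\|_\infty\le ABL^{-2\beta/d}$.*

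This follows from Theorem 1 of Siegel (2023). By Theorem 3.1 of Nagler (2026), $A$ may be taken polynomial in $d$. Define
$$\theta=\frac{2\beta}{2\beta+d},\qquad r_n=B^{2(1-\theta)}\Big(\frac{e^M}{n}\Big)^{\theta},\qquad L(x)=\lceil x^{(1-\theta)/2}\rceil.$$

**Theorem 6.** *Let $B,M\ge1$, $m=\lceil M\rceil$ and $A^2r_n\le1$. Let $\mathcal P$ be the family of pairs on $[0,1]^d$ for which $D^*$ has a version in $\mathcal H^\beta(B)$ and $\|D^*\|_\infty\le M$. There are positive constants $C_1,C_2,c_1$, depending only on $(\beta,d)$, such that the following hold.*

*(a) With $\mathcal F=\mathcal N_{L(mB^2ne^{-m})}$,*
$$\sup_{\mathcal P}\mathbb E\|\widehat D_m-D^*\|_{\max}^2\le C_1M^{1-\theta}r_n.$$

*(b) With $\mathcal F_k=\mathcal N_{L(B^2ne^{-|k|})}$,*
$$\sup_{\mathcal P}\mathbb E\|\widehat D_m^{\rm tel}-D^*\|_{\max}^2\le C_1r_n.$$

*(c) If $B\ge C_2M$, then $\mathcal R(\mathcal P)\ge c_1r_n$.*

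*For fixed $\beta$, the constant $C_1$ is polynomial in $A$ and $d$.*

Part (a) removes the factor $\log^3n$ from Theorem 10 of Zheng et al. (2026), while keeping a prefactor polynomial in $d$. Parts (b) and (c) identify $ne^{-M}$ as the effective sample size. The telescoping estimator reaches this rate by using smaller networks at the extreme levels, where the data carry less information.

## 4. Extension to an unbounded density ratio

For $\alpha>0$ and $M\ge1$, let $\mathcal P_{M,\alpha}(\mathcal F,\epsilon)$ consist of the pairs with $\inf_{\mathcal F}\|D-D^*\|_{\max}\le\epsilon$ and
$$\tau_t\le e^{-\alpha(t-M)}\quad\text{for all }t\ge M.\tag{5}$$
Thus $q/p$ under $Q$ and $p/q$ under $P$ may both have polynomial tails of index $\alpha$. By Markov's inequality, (5) holds if $Q(q/p)^\alpha$ and $P(p/q)^\alpha$ are at most $e^{\alpha M}$.

**Theorem 7.** *Let $\epsilon\in[0,1]$ and*
$$\zeta=\max\Big\{\frac Vn,\ \frac{\epsilon^2}{\log^2(e/\epsilon)}\Big\},$$
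*where the second entry is zero if $\epsilon=0$. Suppose that $e^M\zeta\le1$, and put $t=(\alpha M+\log(1/\zeta))/(1+\alpha)$. If $\mathrm{Pdim}(\mathcal F)\le V$, then*
$$\sup_{\mathcal P_{M,\alpha}(\mathcal F,\epsilon)}\mathbb E\|\widehat D_{\lceil t\rceil}-D^*\|_{\max}^2\le C_\alpha(e^M\zeta)^{\alpha/(1+\alpha)},$$
*where $C_\alpha$ depends only on $\alpha$. Conversely, for $V\ge14$,*
$$\mathcal R(\mathcal P_{M,\alpha}(\mathcal G_V,\epsilon))\ge c\,(e^M\zeta)^{\alpha/(1+\alpha)}.$$

This answers the question in Remark 4 of Zheng et al. (2026) for polynomial tails and the loss of their main theorem. For a correct model the rate is $(e^MV/n)^{\alpha/(1+\alpha)}$. The logarithm of the bounded case disappears because $\Xi_m$ accounts for the small mass of the extreme levels.

## 5. Related work

**Density-ratio estimation.** The closest work is Zheng et al. (2026), whose setting and loss we use. Xu et al. (2025) allow sub-exponential ratios and obtain Hölder rates, up to logarithms, for error on the ratio scale. Unbounded ratios are also treated with kernels by Liu et al. (2026) and with decision trees by Liu and Guo (2026). Holzmann and Meister (2026) obtain pointwise rates without logarithms for a local polynomial estimator of the ratio. To our knowledge, the optimal approximation factor for the log-ratio and the joint minimax rates above have not been determined before.

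**Logistic regression.** Bos and Schmidt-Hieber (2022) and Yara and Terada (2024) bound the error of network estimates of class probabilities in truncated Kullback–Leibler and Hellinger loss. Converting such a bound to squared error of the logit costs a factor of order $e^M$. So a single factor $e^M$ in the stochastic error is to be expected from their work. That conversion gives neither the factor $e^M/M^2$ (see Remark 1) nor the factor $e^{\theta M}$ of Theorem 6. Exponential sample requirements are also known for mutual information (McAllester and Stratos, 2020).

**Network rates without logarithms.** Such rates were proved for regression by Ou and Bölcskei (2024) for univariate Lipschitz functions, and by Nagler (2026) for Hölder classes. We claim no new approximation theory.

**Techniques.** The description of proper losses by weight functions is classical; see Reid and Williamson (2010). Menon and Ong (2016) and Zellinger (2024) design losses for density ratios in this way. The estimator (3) is inspired by the telescoping method of Rhodes et al. (2020) and the combination of weighted classifiers in Langford and Zadrozny (2005). Bach (2026) recovers a log-ratio from a family of least-squares problems. Lemma 9 adapts the offset symmetrization of Liang et al. (2015), and Lemma 10(a) is the counting argument of Goldberg and Jerrum (1995). The lower bounds use the standard methods of Fano and Le Cam.

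## 6. Conclusions

With a suitable generator, the BDD estimator satisfies an oracle inequality whose two terms are both minimax optimal. The same analysis gives exact rates for Hölder targets and for unbounded ratios with polynomial tails.

Some limitations remain. The lower bounds in Theorems 4 and 7 concern the worst class of a given pseudo-dimension, and particular architectures may do better. The Hölder lower bound requires $B\ge C_2M$. The level $m$ and the network sizes depend on the model parameters, and we do not study the cost of optimization.

## Appendix A. Proofs and technical details

For $b>0$, write $X\preceq(a,b)$ if $\mathbb E\exp\{(X-a)/b\}\le1$. This implies
$$\mathbb EX\le a,\qquad \Pr(X>a+b\gamma)\le e^{-\gamma}.$$
The relation is preserved by decreasing $X$, by increasing $a$ or $b$, and by multiplying all three by a positive number. By convexity of the exponential, $X_i\preceq(a_i,b_i)$ implies
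$$\textstyle\sum_iX_i\preceq\big(\sum_ia_i,\sum_ib_i\big),$$
whatever the dependence among the $X_i$.

For an integer $k$, define the function $h_k(D)$ and the random variable $\widehat{\mathcal E}_k(D)$ by
$$h_k(D)=\int_{D^*}^{D}w_k(s)\,ds,\qquad\widehat{\mathcal E}_k(D)=\widehat{\mathcal B}_{w_k}(D)-\widehat{\mathcal B}_{w_k}(D^*).$$
All upper bounds rest on the following analysis of one level.

**Lemma 8.** *Let $|k|\le m$.*

*(a) If $\mathcal F$ has complexity $(H,V)$, then*
$$X_k:=\sup_{D\in\mathcal F}\Big\{\tfrac18\nu h_k(D)^2-\widehat{\mathcal E}_k(D)\Big\}\preceq\Big(\frac Cn\sum_{j=0}^{|k|}e^j\kappa(ne^{-j}\tau_j),\ \frac{Ce^{|k|}}n\Big).$$

*(b) Fix $D$, and put $u=u_D$ and $a_k=(u\wedge1)^2e^{u\wedge|k|}\,\mathbb I\{h_k(D)\ne0\}$. Then*
$$\widehat{\mathcal E}_k(D)\preceq(C\nu a_k,\ Ce^{|k|}/n).$$

**Proof.** (a) We first replace the loss differences by smaller ones:
$$g^p_D=\int_{D^*}^{D}\big(1+e^{s\wedge(D^*+1)}\big)w_k(s)\,ds,\qquad g^q_D=-\int_{D^*}^{D}\big(1+e^{-(s\vee(D^*-1))}\big)w_k(s)\,ds.$$
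Considering the cases $D\ge D^*$ and $D<D^*$ shows that
$$\widehat{\mathcal E}_k(D)\ge\widehat Pg_D^p+\widehat Qg_D^q.\tag{6}$$

*Step 1: the mean.* At $s=D^*+v$ with $v\ge0$, the coefficient of $w_k(s)$ in the integral for $pg^p_D+qg^q_D$ is
$$p(1-e^{-v})+q(e^{v\wedge1}-1)\ge\tfrac12(p+q)(v\wedge1).$$
At $s=D^*-v$ it is the negative of the same expression with $p$ and $q$ exchanged. The function $h(s)=\int_{D^*}^sw_k$ satisfies $h'=w_k$ and $|h(s)|\le|s-D^*|\wedge1$. Hence
$$pg_D^p+qg_D^q\ge\tfrac12(p+q)\int_{D^*}^Dhh'=\tfrac14(p+q)\,h_k(D)^2.\tag{7}$$

*Step 2: the fluctuation.* Partition $\mathcal Z$ into the sets
$$\mathcal A_j=\{\lfloor D^*\vee0\rfloor\wedge|k|=j\},\qquad0\le j\le|k|.$$
On $\mathcal A_j$ we have $s\wedge(D^*+1)\le j+2$ for all $s$ in the support of $w_k$. Therefore $|g_D^p|\le9e^j|h_k(D)|\le9e^j$ there. Also $e^jp\le p+q$ on $\mathcal A_j$, and $P(\mathcal A_j)\le e^{-j}\tau_j$.

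Apply Lemma 9 to $g_D^p\mathbb I_{\mathcal A_j}$ with $b=9e^j$ and $\lambda=1/144$. The term subtracted in that lemma satisfies
$$\frac\lambda bP\big[(g_D^p)^2\mathbb I_{\mathcal A_j}\big]\le\frac1{16}\nu\big[h_k(D)^2\mathbb I_{\mathcal A_j}\big].$$
Summing over $j$ gives
$$\sup_{D\in\mathcal F}\Big\{(P-\widehat P)g_D^p-\tfrac1{16}\nu h_k(D)^2\Big\}\preceq\Big(\frac Cn\sum_{j=0}^{|k|}e^j\kappa(ne^{-j}\tau_j),\ \frac{Ce^{|k|}}n\Big).$$
We have replaced $n_p$ by $n$, using that $x\mapsto\kappa(ax)/x$ is nonincreasing. The same bound holds for $(Q-\widehat Q)g_D^q$, with the partition defined by $-D^*$. Adding the two bounds and using (6) and (7) proves (a).

(b) Write $\widehat{\mathcal E}_k(D)=\widehat Pf^p+\widehat Qf^q$, where
$$f^p=\int_{D^*}^D(1+e^s)w_k(s)\,ds,\qquad f^q=-\int_{D^*}^D(1+e^{-s})w_k(s)\,ds.$$
Put $h=h_k(D)$ and $x=T_{m+1}D^*$. Since $w_k$ vanishes outside $[-m-1,m+1]$, these integrals may be taken from $x$ to $T_{m+1}D$. In particular $|h|\le u\wedge1$.

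Where $h=0$, both $f^p$ and $f^q$ vanish. Elsewhere $|k-x|\le u+1$. Since $e^xp$ and $e^{-x}q$ are each at most $p+q$, we then have
$$G:=(1+e^{k+1})p+(1+e^{1-k})q\le Ce^{u\wedge|k|}(p+q).$$
With $b=1+e^{|k|+1}$, it follows that $|f^p|,|f^q|\le b$ and
$$p(f^p)^2+q(f^q)^2\le bGh^2\le Cb\,a_k(p+q).\tag{8}$$

We also claim that
$$pf^p+qf^q\le Ca_k(p+q).\tag{9}$$
The left side is at most $G|h|$. There are three cases.

- If $u\ge1$, use $|h|\le1$.
- If $u<1$ and $|D^*|>m+1$, then $w_k(x)=0$. Since $w_k$ is 1-Lipschitz, $|h|\le u^2/2$.
- If $u<1$ and $|D^*|\le m+1$, then $x=D^*$. The coefficient of $w_k(D^*+v)$ is $p(1-e^{-v})+q(e^v-1)$. Its absolute value is at most $2u(p+q)$ for $|v|\le u$, so the left side of (9) is at most $2u^2(p+q)$.

This proves (9). Now take $\eta=n/b$. By independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\mathbb Ee^{\eta\widehat{\mathcal E}_k(D)}\le\eta\Big\{Pf^p+Qf^q+\frac{P(f^p)^2+Q(f^q)^2}{b}\Big\}\le C\eta\,\nu a_k.\qquad\blacksquare$$

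**Proof of Theorem 2.** Put $c_k=m+1-|k|$, so that $W_m=\sum_{|k|\le m}c_kw_k$. All sums over $k$ below have this range.

*Step 1: recovering the squared error.* For any function $D'$, we claim that pointwise
$$(T_mD'-T_mD^*)^2\le16\sum_kc_kh_k(D')^2.\tag{10}$$
Suppose the two clipped values are $x<y$. Put $\ell=y-x$ and $b_k=\int_x^yw_k\le|h_k(D')|$. Then $\sum_kb_k=\ell$.

If $\ell\le4$, at most six $b_k$ are nonzero, and Cauchy–Schwarz gives (10). If $\ell>4$, the interval $[x+\ell/4,y-\ell/4]$ contains at least $\ell/4$ integers. Each has $b_k=1$ and $c_k\ge\ell/4$, which again gives (10).

*Step 2: the basic inequality.* By (10) and the definitions of $X_k$ and $\widetilde D$,
$$\frac1{128}\nu(\widehat D_m-T_mD^*)^2\le\sum_kc_k\{X_k+\widehat{\mathcal E}_k(\widetilde D)\}\le\sum_kc_k\{X_k+\widehat{\mathcal E}_k(D)\}+\frac1n.$$
We have $\sum_kc_ke^{|k|}\le Ce^m$, $\sum_{|k|\ge j}c_k\le2(m+1-j)^2$ and $1/n\le\Xi_m$. Lemma 8 therefore gives
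$$\nu(\widehat D_m-T_mD^*)^2\preceq\Big(C\Xi_m+C\nu\sum_kc_ka_k,\ \frac{Ce^m}n\Big).\tag{11}$$

*Step 3: the approximation term.* The function $e^u/u^2$ is convex on $(0,\infty)$. Treating $u\le1$, $1<u\le|k|$ and $u>|k|\vee1$ separately gives
$$a_k\le Cu^2e^{|k|}/(1+|k|)^2.$$
Since $m+1\le(1+|k|)c_k$,
$$\sum_kc_ka_k\le\frac{Cu^2}{m^2}\sum_kc_k^3e^{|k|}\le C\frac{e^m}{m^2}u^2.$$
If $u\le2$, at most four $a_k$ are nonzero at each point, and each is at most $e^2u^2$. The sum is then at most $Cmu^2$. Together with (11), this proves the claims for $\|\cdot\|_{\max}$.

*Step 4: the empirical norm.* Let $f_{D'}$ be the square of the positive part, or of the negative part, of $T_mD'-T_mD^*$. Apply Lemma 9 to $-f_{D'}$ with $b=4m^2$, $\lambda=1$ and $\mathcal A=\mathcal Z$. Since $f_{D'}^2\le bf_{D'}$,
$$\sup_{D'\in\mathcal F}(\widehat Pf_{D'}-2Pf_{D'})\preceq\big(Cm^2\kappa(n)/n,\ Cm^2/n\big).$$
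The same holds for $Q$. The term $j=0$ of $\Xi_m$ is at least $m^2\kappa(n)/n$, and $m^2\le e^m$. Combining these bounds with (11) proves the claims for the empirical norm.

Finally,
$$\kappa(ne^{-j}\tau_j)\le\kappa(ne^{-m})+V(m-j)\le(m+1-j)\kappa(ne^{-m}),\tag{12}$$
and summing over $j$ gives (4). ∎

In every lower bound below we assume $n=n_p$. This loses no generality, since each family is invariant under exchanging $P$ and $Q$. For $\mathcal G_V$ we put
$$v=\big\lfloor(\lfloor V/2\rfloor-3)/4\big\rfloor.$$
Then $V/21\le v\le V$, and $\mathcal G_V$ has at least $4v+2$ neurons. When applying Lemma 11 to this class, we take $J=[0,1/3]$ and let the cells be disjoint closed intervals in $[2/3,1]$. Each $D_\omega$ then agrees with a member of $\mathcal G_V$ on the support of $Q$: two neurons produce the step from $J$ to the cells, and four produce each of the $v$ dips.

**Proof of Theorem 4.** *Upper bound.* The zero estimator has risk at most $M^2$. It remains to obtain $C\Lambda(\delta_M)$. If $\delta_M\le1$, apply Theorem 2 with $m=\lceil M\rceil$.

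Suppose $\delta_M>1$. If $M\le2\log\delta_M$, the zero estimator suffices. Otherwise take $m=\lceil M-2\log\delta_M\rceil$. For $1\le s\le M$ we have $\delta_s\le(1+M-s)^2e^{s-M}\delta_M$, and for $M\le s\le M+1$ we have $\delta_s\le e\delta_M$. Hence
$$\delta_m\le Ce^{(m-M)/2}\delta_M\le C.$$
Also $|D^*-T_mD^*|\le2\log\delta_M$. Theorem 2 now bounds the risk by $C\log^2(e\delta_M)$.

*Lower bound.* The function $\Lambda$ is increasing and satisfies $\Lambda(2y)\le C\Lambda(y)$. So it suffices to treat the two terms of $\delta_M$ separately, and we may replace $V$ by $v$.

For the stochastic term, put $x=e^Mv/n$ and use Lemma 11 with $t=M$ and $\rho=1/2$. Its condition becomes
$$\Delta(e^\Delta-1)\le\tfrac14xN\log N.$$

- If $x\le1$, take $\Delta=1$ and $N=\lceil16/(x\log(e/x))\rceil\ge16$. Since $\log(e/x)\le2x^{-1/2}$, we have $\log N\ge\frac12\log(e/x)$. The condition holds, and the risk is at least $cx\log(e/x)$.
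- If $x>1$, take $N=16$ and $\Delta=M\wedge\frac12\log(ex)$. The condition holds because $\Delta(e^\Delta-1)\le e^{2\Delta}\le ex$. The risk is at least $c\min\{M^2,\log^2(ex)\}$.

For the approximation term, suppose $y=e^M\epsilon^2/M^2>0$ and use Lemma 12 with $t=M$. Its condition becomes $2\rho(e^\Delta-1)\le y$. If $y\le1$, take $\rho=y/2$ and $\Delta=1/2$. If $y>1$, take $\rho=1/2$ and $\Delta=(M/2)\wedge\log(1+y)$. In both cases the risk is at least $c\min\{M^2,\Lambda(y)\}$. ∎

**Proof of Theorem 6.** Here $C'$ denotes constants that are polynomial in $A$ and $d$ for fixed $\beta$. Put $x_k=B^2ne^{-|k|}$. The assumptions imply $B^2ne^{-M}\ge1$, so $x_k\ge1/e$ for $|k|\le m$. Moreover,
$$B^2x_k^{-\theta}=r_ne^{\theta(|k|-M)}\le er_n.$$

The class $\mathcal N_L$ has $A^2L$ hidden neurons and at most $5dA^3L$ parameters. For $x\ge1/e$ and $L=L(x)$, we have $L^2\le Cx^{1-\theta}$ and $\log(1+x)\le2L/(1-\theta)$. By Lemmas 5 and 10(a), this class satisfies
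$$\kappa(x)\le C'x^{1-\theta},\qquad\|D-D^*\|_\infty^2\le A^2B^2x^{-\theta}\ \text{ for some }D\in\mathcal N_{L(x)}.\tag{13}$$
For $x\ge x_m$, the last bound is at most $e$, so $u_D\le2$.

(a) Take $x=mx_m$, which is at least $ne^{-m}$. Theorem 2 and (13) bound the risk by
$$C'\Big(mB^2x^{-\theta}+\frac{e^m}nx^{1-\theta}\Big)=2C'm^{1-\theta}B^2x_m^{-\theta}.$$
This proves (a).

(b) Let $D_k\in\mathcal F_k$ be the approximant in (13), and define $X_k$ with the class $\mathcal F_k$. Then
$$\tfrac18\nu h_k(\widetilde D_k)^2\le X_k+\widehat{\mathcal E}_k(D_k)+1/n.$$
Take expectations, and use Lemma 8, (13), and (12) with $|k|$ in place of $m$. This gives
$$\mathbb E\,\nu h_k(\widetilde D_k)^2\le C'B^2x_k^{-\theta}=C'r_ne^{\theta(|k|-M)}.$$
We have $\sum_kS_k(D^*)=D^*$. Also $|S_k(\widetilde D_k)-S_k(D^*)|\le2|h_k(\widetilde D_k)|$, since $w_k\ge1/2$ on $[k-1/2,k+1/2]$. Minkowski's inequality yields
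$$\big(\mathbb E\,\nu(\widehat D_m^{\rm tel}-D^*)^2\big)^{1/2}\le2\sqrt{C'r_n}\sum_{|k|\le m}e^{\theta(|k|-M)/2}\le\frac C\theta\sqrt{C'r_n}.$$

(c) Let $x=B^2ne^{-M}\ge1$ and $K=\lceil x^{1/(2\beta+d)}\rceil$. Place $16K^d$ cubes of side $1/(48K)$, with disjoint interiors, in $[2/3,1]^d$. We apply Lemma 11 with the concentric cubes of half that side as cells, and with
$$J=\{z_1\le1/3\},\qquad v=K^d,\qquad N=16,\qquad t=M,\qquad\rho=1/2.$$

Choose smooth $[0,1]$-valued functions $\chi$ and $\varphi$ as follows. The function $\chi$ is zero on $[0,1/3]$ and one on $[2/3,1]$. The function $\varphi$ is one on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. On the support of $Q$, the function $D_\omega$ equals
$$t_0+(M-t_0)\chi(z_1)-\Delta\sum_{i=1}^v\varphi\big(48K(z-z_{i,\omega_i})\big),$$
where the $z_{i,j}$ are the cell centres. The bumps have disjoint supports, so this function lies in $\mathcal H^\beta(C_3(M+\Delta K^\beta))$ for some $C_3=C_3(\beta,d)\ge1$.

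Take $\Delta=BK^{-\beta}/(2C_3)$ and $C_2=2C_3$. Then $c'r_n\le\Delta^2\le r_n\le1$ for some $c'=c'(\beta,d)>0$, and all the pairs belong to $\mathcal P$. Finally,
$$n\rho\Delta(e^\Delta-1)e^{-M}\le nr_ne^{-M}=x^{1-\theta}\le K^d.$$
So Lemma 11 applies and proves (c). ∎

**Proof of Theorem 7.** Put $r=(e^M\zeta)^{\alpha/(1+\alpha)}$. The definition of $t$ gives
$$r=e^t\zeta=e^{-\alpha(t-M)},\qquad M\vee\frac{\log(1/\zeta)}{1+\alpha}\le t\le\log(1/\zeta).$$

*Upper bound.* Let $m=\lceil t\rceil$. Since $\nu(|D^*|\ge s)\le4\tau_s$ for $s>0$,
$$\nu(D^*-T_mD^*)^2\le8\int_m^\infty(s-m)\tau_s\,ds\le8\alpha^{-2}r.$$

For every $j\ge0$, (5) gives $e^{-j}\tau_j/\zeta\le e^{(1+\alpha)(t-j)}$. The map $y\mapsto y\{1+\log(1+a/y)\}$ is increasing, and $V/n\le\zeta$. Hence, for $j\le m$,
$$\kappa(ne^{-j}\tau_j)/n\le C(1+\alpha)(m+1-j)\zeta.$$
It follows that $\Xi_m\le C_\alpha e^m\zeta\le C_\alpha r$.

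Next, $\epsilon^2\le4\zeta\log^2(1/\zeta)$. This is clear if $\epsilon^2\le\zeta$. Otherwise it follows from the definition of $\zeta$ and from $\log(e/\epsilon)\le2\log(1/\zeta)$. Therefore $e^m\epsilon^2/m^2\le C_\alpha r$. Theorem 2 completes the upper bound.

*Lower bound.* Use Lemmas 11 and 12 with this $t$ and $\rho=r/2$. Their pairs satisfy $-\log2\le D^*\le t$ and $Q(D^*>0)\le\rho$, so they satisfy (5).

If $\zeta=V/n$, then $n\rho e^{-t}=V/2\le21v/2$. Lemma 11 applies with $N=16$ and $\Delta=1/2$.

Otherwise $\zeta=\epsilon^2/\log^2(e/\epsilon)$, and $t\le\log(1/\zeta)\le4\log(e/\epsilon)$. Then $2\rho t^2e^{-t}=\zeta t^2\le16\epsilon^2$, and Lemma 12 applies with $\Delta=1/32$.

In either case the risk is at least $cr$. ∎

## Appendix B. Supporting lemmas

**Lemma 9.** *Let $\mathcal F$ have complexity $(H,V)$, and let $\widehat P$ be the empirical measure of $n_0$ independent draws from $P$. Let $g(z,t)$ be measurable, and continuous and monotone in $t$, with $|g(z,t)|\le b\,\mathbb I_{\mathcal A}(z)$. Put $g_D(z)=g(z,D(z))$. For $0<\lambda\le1$,*
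$$X:=\sup_{D\in\mathcal F}\Big\{(P-\widehat P)g_D-\frac\lambda bPg_D^2\Big\}\preceq\Big(\frac{96\,b\,\kappa(n_0P(\mathcal A))}{\lambda n_0},\ \frac{8b}{\lambda n_0}\Big).$$

**Proof.** By scaling, assume $b=1$. Put $\phi(y)=y-\lambda y^2/2$, which is 2-Lipschitz on $[-1,1]$. Then
$$(P-\widehat P)g_D-\lambda Pg_D^2=(P-\widehat P)\phi(g_D)-\tfrac\lambda2(P+\widehat P)g_D^2.$$
Introduce an independent copy $(Z_i')$ of the sample $(Z_i)$ and independent uniform signs $\sigma_i$. Write $y_i=g_D(Z_i)$, $y_i'=g_D(Z_i')$ and $s=\lambda/8$. Jensen's inequality and exchangeability give
$$\mathbb Ee^{sn_0X}\le\mathbb E\sup_{D\in\mathcal F}\exp\Big(s\sum_i\Big[\sigma_i\{\phi(y_i')-\phi(y_i)\}-\tfrac\lambda2(y_i^2+y_i'^2)\Big]\Big).\tag{14}$$
For a fixed vector $(y,y')$ with entries in $[-1,1]$, the exponential has mean at most one over the signs. Indeed, the signed part contributes at most $\exp\{4s^2\sum_i(y_i^2+y_i'^2)\}$, and $4s^2=s\lambda/2$.

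Condition on the $2n_0$ points, and suppose $N\ge1$ of them lie in $\mathcal A$. Let $K=\lceil N/V\rceil$. Round each of the $N$ corresponding entries to a multiple of $1/K$, upwards if $g(z,\cdot)$ is nondecreasing and downwards otherwise. This changes the sum in (14) by at most $3N/K\le3V$.

By continuity and monotonicity, the rounded vector is determined by at most $2KN$ indicators of the form $\mathbb I\{D(z)>t\}$. Since $1+2KN/V\le2(1+N/V)^2$, there are at most $e^{\kappa(2KN)}\le e^{2\kappa(N)}$ rounded vectors. The conditional expectation in (14) is therefore at most $e^{3\kappa(N)}$. This also holds when $N=0$.

It remains to average over the binomial variable $N$. Put $a=n_0P(\mathcal A)$ and $\eta=V/(a+V)\le1$. The tangent to the concave function $\kappa$ at $3(a+V)$ gives
$$3\kappa(N)\le3\kappa(a)+3V\log4+\eta N.$$
Also $\mathbb Ee^{\eta N}\le\exp\{2a(e^\eta-1)\}\le e^{4V}$. Since $V\le\kappa(a)$, we obtain $\mathbb Ee^{sn_0X}\le e^{12\kappa(a)}$. ∎

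**Lemma 10.** *(a) A ReLU architecture with $\mathcal S$ parameters and $\mathcal U\ge1$ hidden neurons has complexity $(6\mathcal S\mathcal U,\mathcal S)$.*

*(b) $\mathrm{Pdim}(\mathcal G_V)\le V$.*

**Proof.** (a) We use the following known bound (Anthony and Bartlett, 1999, Theorem 8.3). If $K\ge\mathcal S$, then $K$ polynomials $f_i$ of degree at most $\ell$ in $\mathcal S$ variables produce at most $2(2eK\ell/\mathcal S)^{\mathcal S}$ vectors $(\mathbb I\{f_i>0\})_i$.

Fix $N$ pairs $(z_i,t_i)$. For each pair and each of the $2^{\mathcal U}$ activation patterns, the pre-activations and the output minus $t_i$ are polynomials in the parameters, of degree at most $\mathcal U+1$. The signs of these $N(\mathcal U+1)2^{\mathcal U}$ polynomials determine the actual activations layer by layer, and hence every $\mathbb I\{D(z_i)>t_i\}$. After adding $\mathcal S$ dummy polynomials, the number of vectors is at most
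$$2\big\{2e(\mathcal U+1)^22^{\mathcal U}(1+N/\mathcal S)\big\}^{\mathcal S}\le e^{6\mathcal S\mathcal U}(1+N/\mathcal S)^{\mathcal S}.$$

(b) Let $W$ be the number of neurons. A shattered set of $N$ pairs has distinct inputs. Order them, and take two networks that realize the two alternating label patterns. Their difference alternates strictly in sign and has at most $2W+1$ linear pieces. Hence $N\le2W+2\le V$. ∎

For the next lemma, fix integers $v\ge1$ and $N\ge16$, and numbers $0<\rho\le1/2$ and $0<\Delta\le t$. Take disjoint bounded sets $J$ and $I_{i,j}$, $i\le v$, $j\le N$, of positive Lebesgue measure. We call the $I_{i,j}$ cells. Let $Q$ put mass $1-\rho$ uniformly on $J$ and mass $\rho/(vN)$ uniformly on each cell.

For $\omega\in\{1,\dots,N\}^v$, let $D_\omega$ equal $t-\Delta$ on the cells $I_{i,\omega_i}$, equal $t$ on the other cells, and equal $t_0$ on $J$. Choose $t_0$ so that $dP_\omega=e^{-D_\omega}dQ$ is a probability measure. The total $P_\omega$-mass of the cells is at most $\rho$ and does not depend on $\omega$. Hence $t_0\in[-\log2,0]$, and $t_0$ does not depend on $\omega$.

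**Lemma 11.** *If $n_p\rho\Delta(e^\Delta-1)e^{-t}\le\frac18vN\log N$, then every estimator satisfies*
$$\max_\omega\mathbb E_\omega\,Q(\widehat D-D_\omega)^2\ge\frac{\rho\Delta^2}{32N}.$$

**Proof.** A Hamming ball of radius $v/4$ has at most $2^vN^{v/4}\le N^{v/2}$ points. Greedy selection gives a set $\Omega$ of at least $N^{v/2}\ge4$ points at mutual distance greater than $v/4$. For distinct $\omega,\omega'\in\Omega$,
$$Q(D_\omega-D_{\omega'})^2\ge\rho\Delta^2/(2N).$$
The sample from $Q$ has the same law under every $\omega$. The Kullback–Leibler divergence between two laws of the data is therefore
$$n_p\,\mathrm{KL}(P_\omega\|P_{\omega'})\le n_p\frac\rho Ne^{-t}\Delta(e^\Delta-1)\le\tfrac14\log|\Omega|.$$
By Fano's inequality, every test among $\Omega$ has average error probability at least $1/4$. Apply this to the test that selects the $D_\omega$ nearest to $\widehat D$ in $L_2(Q)$. When it errs, the squared error of $\widehat D$ is at least $\rho\Delta^2/(8N)$. ∎

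**Lemma 12.** *Let $V\ge14$, $t\ge1$, $0<\rho\le1/2$ and $0<\Delta\le t/2$. Suppose that $2\rho t^2e^{-t}(e^\Delta-1)\le\epsilon^2$. Let $\mathcal P$ consist of the pairs on $[0,1]$ with*
$$-\log2\le D^*\le t,\qquad Q(D^*>0)\le\rho,\qquad\inf_{D\in\mathcal G_V}\|D-D^*\|_{\max}\le\epsilon.$$
*Then $\mathcal R(\mathcal P)\ge\rho\Delta^2/16$ for all sample sizes.*

**Proof.** Let $Q$ put mass $1-\rho$ uniformly on $J=[0,1/3]$ and mass $\rho$ uniformly on $I=[2/3,1]$. Put $\pi=(e^\Delta-1)/(e^t-1)$, so that
$$\pi+(1-\pi)e^{-t}=e^{\Delta-t}.\tag{15}$$
Divide $I$ into $K=2n_p^2$ equal intervals. Regard each as a circle, and choose in it an arc of relative length $\pi$ with an independent uniform rotation. Let $E$ be the union of the arcs.

On $I$, set $D_0=t-\Delta$ and $D_E=t\,\mathbb I_{I\setminus E}$. On $J$, set both equal to a constant $t_0$. By (15), a single $t_0\in[-\log2,0]$ makes $dP_0=e^{-D_0}dQ$ and all $dP_E=e^{-D_E}dQ$ probability measures.

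On the support of $Q$, the function $D_0$ is a network with two neurons. The function $D_E$ differs from such a network only on $E$, where the difference is $t$. Since $P_E(E)=Q(E)=\rho\pi$, its squared approximation error is at most $\rho\pi t^2\le\epsilon^2$. Thus all these pairs lie in $\mathcal P$. Moreover, $|D_E-D_0|\ge\Delta$ on $I$, so $Q(D_E-D_0)^2\ge\rho\Delta^2$.

Consider a sample in which no two points fall in the same one of the $K$ intervals. By (15) and the independence of the rotations, its density under the mixture of the $P_E^{\otimes n_p}$ equals its density under $P_0^{\otimes n_p}$. The total variation distance between these two laws is therefore at most $n_p^2/K=1/2$. The sample from $Q$ has the same law under both.

Hence the test that rejects $P_0$ when $Q(\widehat D-D_0)^2\ge\rho\Delta^2/4$ errs with probability at least $1/4$, under $P_0$ or under some $P_E$. When it errs, the squared error of $\widehat D$ is at least $\rho\Delta^2/4$. ∎
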